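# The Price of Symmetry for Learning in Potential Games: Tight $\epsilon^{-5/3}$ Complexity under Exact Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies whether the $O(1/\epsilon)$ iteration complexity of independent natural policy gradient in Markov potential games can be made global by changing the algorithm. The answer is negative for every method that gives identical agents identical policies. With exact policy evaluation, any such method needs $\tilde\Omega(\epsilon^{-5/3})$ evaluations to find an $\epsilon$-Nash equilibrium. This holds even in one-state cooperative games whose only symmetric equilibrium has a constant suboptimality gap. A centralized method finds a symmetric $\epsilon$-Nash equilibrium of any static potential game with $\tilde O(\epsilon^{-5/3})$ evaluations, so the exponent is exact. It lies strictly between the exponent $1$ available without symmetry and the exponent $2$ of the standard global guarantees.

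## 1 Introduction

Markov potential games (MPGs) are a standard model for independent learning in multi-agent reinforcement learning. Gradient methods reach an $\epsilon$-Nash equilibrium (NE) of an MPG in $O(1/\epsilon^2)$ iterations [2, 3, 4, 5]. Sun et al. [1] obtained the single-agent order $O(1/\epsilon)$ for independent natural policy gradient (NPG), assuming that the limiting suboptimality gap $\delta^*$ is positive.

Their bound contains two further quantities that depend on the trajectory. One is the smallest probability $c$ ever assigned to the best responses, and the other is a threshold time $K'$. They observe that regularization removes $c$ but returns the rate to $1/\epsilon^2$, and they suggest that some loss may be unavoidable.

Whether a loss is unavoidable depends on the class of algorithms. If agents best-respond one at a time, a static potential game is solved in $O(1/\epsilon)$ steps [6]. All the algorithms compared in [1] share a feature that this procedure lacks: from a common initialization, identical agents keep identical policies. Methods with parameter sharing have the same feature. We determine what it costs.

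**Table 1.** Policy evaluations needed in static games with rewards and potential in $[0,1]$, $n$ agents, and $m$ actions per agent.

| Method | Symmetric | Complexity |
|---|---|---|
| Projected policy gradient [2] | yes | $O(nm/\epsilon^2)$ |
| NPG [5] | yes | $O(\sqrt n/(c\epsilon^2))$ |
| NPG, after a threshold [1] | yes | $O(\sqrt n/(c\delta^*\epsilon))$ |
| One best response at a time [6] | no | $O(1/\epsilon)$ |
| **Every method (Theorem 3.4)** | yes | $\Omega(\epsilon^{-5/3}/\log(1/\epsilon))$ |
| **Centralized method (Theorem 3.10)** | yes | $O(\epsilon^{-5/3}\log^4(nm/\epsilon))$ |

**Contributions.** We begin in Section 3.1 with a slow mechanism for three identical agents, and we build the lower bound from it in Section 3.2. The bound allows randomization, full communication, unlimited computation and asymmetric queries. Only the output must be symmetric. The numbers of agents and actions are polynomial in $1/\epsilon$.

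Section 3.3 gives the matching upper bound. Its main ingredient is a $\tilde O(1/k^3)$ procedure for nonconvex quadratics on the simplex, which either finds a better value or finds an approximate stationary point. Section 3.4 explains what the results mean for [1]. Proofs of the lemmas are in the appendix.

### 1.1 Related Literature

**Potential games and symmetry.** Anagnostides et al. [7] prove exponential lower bounds for follow-the-regularized-leader, which includes NPG. Those bounds concern one family of updates, and projected gradient avoids them. Equilibria that respect symmetries are studied in [8, 9], and computing them to high accuracy in common-payoff games is CLS-complete [10]. We know of no earlier matching evaluation bounds for this problem at inverse-polynomial accuracy and polynomial size.

**Oracle complexity.** Frank–Wolfe finds stationary points on the simplex in $O(\epsilon^{-2})$ steps [11]. In Euclidean space, Carmon et al. [12] obtain $\tilde O(\epsilon^{-7/4})$ with a Lipschitz Hessian and $\tilde O(\epsilon^{-5/3})$ with Lipschitz third derivatives. Euclidean smoothness constants grow polynomially with the size of a game, so those results do not imply ours. Our exponent comes from $\ell_1$ geometry and uses only a Lipschitz Hessian.

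The closest tight results concern convex problems. Zero-sum games have complexity $\tilde\Theta(\epsilon^{-2/3})$ [14, 15, 16], and convex quadratics on the $\ell_1$ ball admit the rate $1/k^3$ [17].

**Techniques.** The lower bound uses Nesterov's tridiagonal quadratic [18], the zero-chain idea of [13], and Gaussian masking of planted structure as in [19]. The upper bound follows the "convex until proven guilty" strategy of [12] and reuses matrix products in a local norm, as in [14]. It also uses an implicit step size [20], a penalty related to the negative regret in [21], and pessimistic estimators [22].

## 2 Problem Formulation

A potential game has $n$ agents, each with at most $m$ actions and a reward $r_i\in[0,1]$. It has a potential $\phi\in[0,\phi_{\max}]$ that changes by the same amount as $r_i$ when agent $i$ alone changes action. An *evaluation* at a product policy $\pi$ returns the marginalized rewards
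$$\bar r_i^\pi(a)=\mathbb E_{a_{-i}\sim\pi_{-i}}\,r_i(a,a_{-i})$$
for all $i$ and $a$. This is the oracle used in one iteration in [1].

The agents are partitioned into known *types*. Agents of one type have the same action set. Exchanging the actions of two of them exchanges their rewards and leaves $\phi$ unchanged. A policy is *symmetric* if agents of the same type have the same local policy.

### 2.1 Optimality Conditions and Symmetric Methods

As in [1], let
$$\text{NE-gap}(\pi)=\max_{i,a}\big[\bar r_i^\pi(a)-\langle\pi_i,\bar r_i^\pi\rangle\big],$$
and call $\pi$ an $\epsilon$-NE if this is at most $\epsilon$. The *suboptimality gap* at $\pi$ is the smallest difference, over agents, between the best and second-best values of $\bar r_i^\pi$.

**Definition 2.1.** A *symmetric method* is a possibly randomized algorithm that adaptively evaluates arbitrary product policies and outputs a symmetric policy.

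An *anonymous rule* is a map, shared by all agents, from an agent's own past evaluations to its next local policy. It may use public parameters and a shared random seed. By induction, its iterates are symmetric. An evaluation determines the NE-gap, so running an anonymous rule and returning its best iterate is a symmetric method.

## 3 Main Results

### 3.1 Warm-Up: A Slow Chain for Three Agents

Let $\ell$ be a large multiple of $20$, and put $\kappa=\ell^{-3}$ and $J=\ell^3/1000$. A *chain* is a nonnegative vector $z=(z_0,\dots,z_{(J-1)\ell})$ of action probabilities. Its *hubs* are $h_j=z_{j\ell}$ for $0\le j<J$. Write $\tilde z_p=z_p/\ell$ at hubs and $\tilde z_p=z_p$ elsewhere. Define a cost, a gain and an exit signal:
$$P(z)=\frac12\sum_p(\tilde z_{p+1}-\tilde z_p)^2+\frac13\sum_jh_j^3,$$
$$G(z)=\kappa^2h_0+2\kappa\sum_jh_j^2,\qquad E(z)=\frac{\kappa^2}{100}\sum_{j\ge J/2}h_j.$$
These polynomials have degree at most three, so three agents with a common policy can realize them as expected payoffs.

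**Lemma 3.1.** *Let $g\ge1/2$. If every partial derivative of $gG-P$ at $z\ge0$ is at most $\kappa^2/8$, then $h_j\ge\kappa/2$ for all $j$. In particular, $E(z)\ge\kappa^2/400000$.*

Each hub forces mass onto the next, through $\ell$ actions that can only be discovered in order. The cubic term limits the gain from the whole chain to order $\kappa^2$. Thus one chain costs order $\ell^4$ evaluations and uses only order $\ell^{-6}$ of the potential.

### 3.2 The Lower Bound

We place $T=\lfloor1/\Lambda\rfloor$ chains in series, where $\Lambda=\kappa^2\ln\ell$.

**The game.** Three *workers* form one type. Their variables are the chains $z^1,\dots,z^T$ and one more variable $z_\star$, collected in a vector $z$. There are also $2T$ *memory agents*, each of its own type, with one variable each: $x_t$ and $x_t'$ for $1\le t\le T$. Put
$$w_0=1,\qquad w_t=\prod_{s\le t}x_sx_s',\qquad g_t=w_{t-1}-w_t,$$
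and define
$$\Psi=\sum_{t=1}^T\Big[\Lambda w_t+g_tG(z^t)+w_{t-1}(x_t+x_t')E(z^t)-P(z^t)\Big]+w_T(1+z_\star).\tag{1}$$

Every agent has action set $[m]$, with $m=\ell^{75}$. A uniformly random injection assigns an action, its *label*, to each variable. The value of a variable is the probability that its owner plays its label.

To obtain a common payoff $\psi$, expand (1) into monomials. Replace each memory variable by the indicator that its owner plays its label. Replace each product of worker variables by the corresponding product of indicators, averaged over all assignments of the factors to distinct workers.

At a symmetric policy, the expected payoff is $\Psi$. A worker who alone switches from $z$ to $z'$ gains $\frac13\langle z'-z,\nabla_z\Psi\rangle$.

We have $|\psi|\le4$. Indeed, the terms $\Lambda w_t$ sum to at most $1$ and the last term is at most $2$. Since labels are distinct, the $G$ and $E$ terms contribute a number in $[0,3\kappa]$, and the $-P$ terms contribute a number in $[-4/3,1/2]$.

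Let $\mathbf a^\star$ be the joint action in which the workers play the label of $z_\star$ and each memory agent plays its own label. Set $\epsilon'=10^{-7}\kappa^2$.

**Lemma 3.2.** *Every symmetric $\epsilon'$-NE for the common payoff $\psi$ plays $\mathbf a^\star$ with probability at least $0.999$.*

Exact evaluations of $\psi$ would reveal the labels, so we add a very small perturbation. Group the terms of $\psi$ by the set $S$ of agents they involve, so that $\psi(\mathbf a)=\sum_S\theta_S(\mathbf a_S)$. At most $24(T+1)$ sets occur. For each of them, let $\Xi_S$ be a tensor of independent standard normal entries. With $\sigma=\ell^{-14}$, the common reward is
$$r(\mathbf a)=\frac12+\frac1{10}\,\mathrm{Sym}\sum_S(\theta_S+\sigma\Xi_S)(\mathbf a_S),\tag{2}$$
where $\mathrm{Sym}$ averages over the six permutations of the workers. The perturbation is part of the game, and evaluations remain exact.

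**Lemma 3.3.** *Let $R=J\ell/2+1$. Any method making fewer than $TR$ evaluations of (2) outputs a policy with $x_T\ge1/2$ with probability $O(\ell^{-1/2})$.*

**Theorem 3.4.** *There is an absolute constant $C$ such that, for all sufficiently small $\epsilon$, there is a distribution over fully cooperative games with rewards in $[0,1]$ and the following properties.*

1. *There are at most $1/\epsilon$ agents, with at most $\epsilon^{-13}$ actions each. Only three agents share a type.*
2. *Each game has exactly one symmetric NE. It is pure and strict, with suboptimality gap at least $1/40$.*
3. *Every symmetric method using at most $\epsilon^{-5/3}/(C\ln(1/\epsilon))$ evaluations outputs an $\epsilon$-NE with probability at most $1/10$.*

*Proof.* Take the largest multiple $\ell$ of $20$ with $\epsilon'\ge20\epsilon$. Then $\ell=\Theta(\epsilon^{-1/6})$ and $n=2T+3$, which gives property 1.

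A Gaussian union bound over the $m^n$ joint actions shows that $\max_{\mathbf a}|\sum_S\Xi_S(\mathbf a_S)|\le\ell^7$ with probability $1-o(1)$. Condition on this event. Then $10r-5$ is uniformly within $\ell^{-7}\le\epsilon'/4$ of $\psi$. Hence $r\in[0,1]$, and every $\epsilon$-NE for $r$ is an $\epsilon'$-NE for $\psi$. Lemmas 3.2 and 3.3 now give property 3, because $TR=\Theta(\ell^{10}/\ln\ell)$.

At $\mathbf a^\star$, a deviation lowers $\psi$ by at least $(1-\kappa^2)/3$ for a worker and by at least $2$ for a memory agent. It therefore lowers $r$ by at least $1/40$. By Lemma 3.2, any symmetric NE is within total variation $0.001$ of $\mathbf a^\star$. There, each $a_i^\star$ is still the unique best response, so that NE equals $\mathbf a^\star$. ∎

Now view the game as a one-state MPG with discount factor $\gamma$. Its marginalized $Q$-functions are determined by the static evaluation. Its NE-gap is the static gap divided by $1-\gamma$, and its distribution mismatch coefficient is $M=1$.

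**Corollary 3.5.** *For every anonymous rule, every $\gamma\in(0,1)$ and every large $K$, there is a one-state cooperative MPG satisfying property 2 on which, with probability at least $0.9$ over the shared seed,*
$$\min_{k<K}\text{NE-gap}(\pi^k)=\Omega\Big(\frac1{(1-\gamma)(K\ln K)^{3/5}}\Big).$$

### 3.3 A Matching Upper Bound

Notation in this subsection is independent of the construction above. We first treat a quadratic problem. Let $N\in[-1,1]^{d\times d}$ be symmetric, with $d\ge2$ and indices starting at $0$, and put $f(z)=\frac12z^\top Nz$. Let $\tau\in(0,1/8]$ and assume $f(e_0)\le\tau$.

A *witness* is a nonzero vector $z\ge0$ with $f(z)\le0$. In the application, a witness gives an increase of the potential. We seek either a witness or an approximate stationary point of $f$ on the simplex.

Operations and inequalities on vectors are coordinatewise, and $\|v\|_\mu^2=\sum_av_a^2/\mu_a$. Set
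$$\vartheta=\frac1{16+8\ln2d},\qquad\beta=\Big(\frac\vartheta{100}\Big)^2,\qquad\lambda=\frac{\beta\tau}{26},\qquad\bar\alpha=(\beta\lambda)^{1/3}.$$

**Algorithm update.** The procedure maintains a position $Z_t$, a velocity $y_t$, and the running maximum $\mu_t$ of the velocity. Initially $Z_0=e_0$ and $y_0=\mu_0=\mathbf 1/d$. At step $t$, a step size $\alpha$ and coefficients $\chi\in\mathbb R^{t-1}$ determine
$$\begin{aligned}
X&=Z_{t-1}+\sum_{j<t}\chi_js_j, &\tilde y&=y_{t-1}\exp(-\alpha NX/\tau),\\
y&=\min\{\tilde y,\sqrt{\tilde y\mu_{t-1}}\}, &\mu&=\max\{\mu_{t-1},y\},\\
s&=\min\{\alpha y,\beta Z_{t-1}\}, &u&=\alpha y-s,
\end{aligned}\tag{3}$$
and the score
$$\Theta=\min_{\chi'}\Big\{\frac1\lambda\Big\|s-\sum_{j<t}\chi_j's_j\Big\|_\mu^2+\|\chi'\|_2^2\Big\}+\frac{\bar\alpha}\lambda\|u\|_1.\tag{4}$$
Choose $\alpha_t\in(0,\bar\alpha]$ and $\chi_t$ so that $\chi_t$ is itself the minimizer in (4) and $\Theta\le6$, with equality unless $\alpha_t=\bar\alpha$. Give all the resulting quantities the subscript $t$. Set $Z_t=Z_{t-1}+s_t+u_t$, and request $Ns_t$ and $Nu_t$.

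The point $X_t$ predicts $Z_t$ from vectors whose products with $N$ are already known. After one initial request for $Ne_0$, choosing a step therefore needs no new products. Define the residuals $v_t=s_t-\sum_{j<t}\chi_{t,j}s_j$. After $k$ steps, put
$$\Sigma=\sum_{t\le k}v_tv_t^\top,\qquad\mathcal E=\sum_{t\le k}\big[2f(v_t)-f(u_t-v_t)-f(s_t-v_t)\big].$$

**Lemma 3.6.** *The required pair $(\alpha_t,\chi_t)$ exists at every step. Moreover,*
$$\Sigma\preceq7\lambda\,\mathrm{diag}(\mu_k),\qquad\Sigma_{aa}\le7\beta Z_k(a)^2,\qquad\tfrac12Z_{t-1}\le X_t\le2Z_{t-1}.$$

**Lemma 3.7.** *Let $D_t=\frac12\|y_t-y_{t-1}\|^2_{\mu_t}$. Then $\sum_{t\le k}\|u_t\|_1\le2\bar\alpha\|\mu_k\|_1/\beta$, and*
$$f(Z_k)+\tau\|\mu_k\|_1+\tau\sum_{t\le k}D_t\le3\tau+\frac{12\lambda}\beta\|\mu_k\|_1+\mathcal E.$$

If $N$ were positive semidefinite, Lemma 3.6 would give $\mathcal E\le\mathrm{tr}(N\Sigma)\le7\lambda\|\mu_k\|_1$. The next lemma shows that a substantial failure of this trace bound can be turned into a witness.

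**Lemma 3.8.** *With $O(k)$ further products, one can deterministically either find a witness or conclude that $f(Z_k)>0$ and $\mathcal E\le\frac12f(Z_k)+7\lambda\|\mu_k\|_1$.*

**Proposition 3.9.** *Let $L=\ln(d/\tau)$. A deterministic procedure using $O(\tau^{-1/3}L^{7/3})$ products with $N$ returns a probability vector $x$ satisfying one of the following, and reports which.*

*(a) $f(x)\le0$.*

*(b) $f(x)\le O(\tau L)$, $(Nx)_0\le O(\tau L)$, and $\min_a(Nx)_a\ge-O(\tau L)$.*

*Proof.* Run the update until $\sum_t\alpha_t\ge1$ or the number $k$ of steps exceeds $k_0=263\,\bar\alpha^{-1}\log_2(2/\lambda)$. Note that $k_0=O(\tau^{-1/3}L^{7/3})$. Then apply Lemma 3.8. A witness gives (a) after normalization. Otherwise, since $(12/\beta+7)\lambda\le\tau/2$, Lemma 3.7 gives
$$f(Z_k)\le6\tau,\qquad\|\mu_k\|_1\le6,\qquad\sum_tD_t\le3.\tag{5}$$

We claim that $k\le k_0$. Put $b_t=(\bar\alpha^2D_t+\bar\alpha\|u_t\|_1)/\lambda$, so that $\sum_tb_t\le13\bar\alpha^2/(\beta\lambda)=13/\bar\alpha$. For $t\ge2$, let $q=\alpha_t/\alpha_{t-1}$. Then
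$$s_t-qs_{t-1}=\alpha_t(y_t-y_{t-1})-u_t+qu_{t-1}.$$
For $j\le t$ we have $u_j\le\bar\alpha\mu_t$, and hence $\|u_j\|^2_{\mu_t}\le\bar\alpha\|u_j\|_1$. Taking $\chi'=qe_{t-1}$ in (4) gives
$$\Theta_t\le6b_t+(1+3b_{t-1})q^2.$$
So if $\alpha_t<\bar\alpha$ and $b_t,b_{t-1}\le1/10$, the step size at least doubles. The number of other steps is at most
$$1+(1+1/\bar\alpha)+20\sum_tb_t\le263/\bar\alpha.$$
Taking $\chi'=0$ gives $\Theta_t\le6\alpha_t/\lambda$. As $\bar\alpha\ge\lambda$, every $\alpha_t$ lies in $[\lambda,1]$. At most $\log_2(1/\lambda)$ doublings can thus be consecutive, which proves the claim.

It follows that $1\le\sum_t\alpha_t\le2$ and $\|Z_k\|_1\le13$. Let $\bar X=\sum_t\alpha_tX_t$. Lemma 3.6 gives $e_0/2\le\bar X\le4Z_k$. By (3),
$$y_t\mu_t=y_{t-1}\mu_{t-1}\exp(-\alpha_tNX_t/\tau).\tag{6}$$
Telescoping and (5) give $N\bar X\ge-\iota\mathbf 1$, where $\iota=2\tau\ln6d$.

Put $Y=4Z_k-\bar X\ge0$. If $f(Y)<0$, then $Y$ is a witness. Otherwise
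$$96\tau\ge f(\bar X+Y)\ge f(\bar X)-52\iota,$$
so $f(\bar X)\le O(\tau L)$. Finally,
$$\tfrac12\big((N\bar X)_0+\iota\big)\le\langle\bar X,N\bar X+\iota\mathbf 1\rangle\le O(\tau L).$$
Thus $x=\bar X/\|\bar X\|_1$ satisfies (b). ∎

**Theorem 3.10.** *For $\epsilon\le1/2$, a deterministic symmetric method finds an $\epsilon$-NE of every potential game using*
$$O\big((1+\phi_{\max})\,\epsilon^{-5/3}\ln^4(nm/\epsilon)\big)$$
*evaluations, all at symmetric policies.*

*Proof.* We describe one phase, starting from a symmetric policy $\pi$. Let $I$ be the set of pairs $(j,a)$ of a type and an action, and let $n_j$ be the size of type $j$. For $z\in\mathbb R_+^I$ with $\|z\|_1\le1$ and an agent $i$ of type $j$, put
$$\pi_i^z=\pi_i+\frac1{n_j}\sum_az_{j,a}(e_a-\pi_i),\qquad F(z)=\mathbb E_{\pi^z}\phi.$$
Then $\partial_{j,a}F(z)=\langle e_a-\pi_i,\bar r_i^{\pi^z}\rangle$, so one evaluation gives $\nabla F(z)$. Also,
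$$\text{NE-gap}(\pi^z)=\max_{j,a}\Big[\partial_{j,a}F(z)-\frac1{n_j}\sum_bz_{j,b}\,\partial_{j,b}F(z)\Big].\tag{7}$$

Partial derivatives of orders one, two and three are averages of iterated differences of rewards, so they are bounded by $1$, $2$ and $4$. With $g=\nabla F(0)$ and $H=\nabla^2F(0)$, Taylor's theorem gives
$$\|\nabla F(z)-g-Hz\|_\infty\le2\|z\|_1^2,\qquad\big|F(z)-F(0)-g^\top z-\tfrac12z^\top Hz\big|\le\|z\|_1^3.\tag{8}$$

From now on, $a$ and $b$ index $I$. If some $g_a>\tau$, moving to $z=\tau e_a/2$ gains at least $\tau^2/4\ge\tau^3$, and the phase ends.

Otherwise let $I'=\{a:g_a\ge-2\tau\}$. Coordinates outside $I'$ satisfy $\partial_aF(z)\le0$ whenever $\|z\|_1\le\tau$. Add an index $0$ at which $g$ and $H$ vanish, and define a matrix on $\{0\}\cup I'$ by
$$8N_{ab}=8\tau-(g_a+g_b)/\tau-H_{ab}.$$
Its entries are at most $7/8$ in absolute value, and $N_{00}=\tau$. For a probability vector $x$ and $z=\tau x_{I'}$,
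$$8f(x)=4\tau-\frac{g^\top z+\frac12z^\top Hz}{\tau^2},\qquad8\big[(Nx)_0-(Nx)_a\big]=\frac{(g+Hz)_a}\tau.\tag{9}$$

By (8), the quotient $[\nabla F(\xi w_+)-\nabla F(\xi w_-)]/\xi$ approximates $Hw$ to any prescribed accuracy for small $\xi$. Each product with $N$ can therefore be approximated with two evaluations. By Lemma C.2, we may run Proposition 3.9 exactly on a symmetric matrix that is entrywise within $\tau/8$ of $N$.

In case (a), $f(x)\le\tau/16$. Equations (8) and (9) give $F(z)-F(0)\ge\tau^3$, and the next phase starts at $\pi^z$.

In case (b), the same equations give $\partial_aF(z)\le O(\tau^2L)$ on $I'$. Also $\partial_aF(z)\ge-4\tau$ on $I'$. By (7), $\text{NE-gap}(\pi^z)\le O(\tau^2L)$, and we output $\pi^z$.

Choose $\tau$ to be a small constant times $\sqrt{\epsilon/\ln(nm/\epsilon)}$. There are at most $1+\phi_{\max}/\tau^3$ phases, each using $O(\tau^{-1/3}L^{7/3})$ evaluations. ∎

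### 3.4 The Roles of the Suboptimality Gap and of Symmetry

**The effect of $\delta^*$.** In the games of Theorem 3.4, every symmetric trajectory that converges to an NE has $\delta^*\ge1/40$. These games also have $M=1$, $\phi_{\max}\le1$ and $\sqrt n/\epsilon\le\epsilon^{-3/2}$. Hence no symmetric method has complexity
$$\frac{\sqrt n\,\mathrm{polylog}(nm/\epsilon)}{\epsilon},$$
even with a prefactor that depends on $M$, $\gamma$ and a lower bound for $\delta^*$. This is consistent with [1], whose bound retains $c$ and $K'$. It shows that no choice of step sizes, momentum or regularizer can remove both while keeping the rest of that bound.

**The effect of the cubic term.** Interactions among more than two agents are necessary for the exponent $5/3$. If $\phi$ is a sum of pairwise terms, then $F$ is exactly quadratic. In the proof above, take $I'=I$, $z=x_I$ and $8N_{ab}=8\tau-g_a-g_b-H_{ab}$, and omit the preliminary test on $g$.

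Case (a) then gains at least $3\tau$. Case (b) gives $\max_a\partial_aF(z)\le O(\tau L)$ and $\langle z,\nabla F(z)\rangle\ge-O(\tau L)$, which together bound (7) by $O(\tau L)$. So $\tilde O((1+\phi_{\max})\epsilon^{-4/3})$ evaluations suffice for such games.

## 4 Conclusion and Discussion

We showed that finding a symmetric $\epsilon$-NE of a potential game with bounded potential takes $\tilde\Theta(\epsilon^{-5/3})$ exact evaluations, where the notation hides logarithms of $n$, $m$ and $1/\epsilon$. Three identical agents are enough to rule out the single-agent rate, even with a constant suboptimality gap at the equilibrium.

The lower bound applies to MPGs and to independent learners. The upper bound is narrower: it treats static games, pools the agents' evaluations, and solves a fixed-point problem at each step. It bounds evaluations and makes no claim about running time. Open problems include attaining the exponent $5/3$ efficiently or without communication, extending the upper bound to many states, and finding the exact exponent for two agents.

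## A Proofs for the Lower Bound in Sections 3.1 and 3.2

**Proof of Lemma 3.1.** Away from hubs, the hypothesis reads $\tilde z_{p-1}-2\tilde z_p+\tilde z_{p+1}\le\kappa^2/8$. Hence $i\mapsto\tilde z_{j\ell+i}+\kappa^2i(\ell-i)/16$ is concave on $\{0,\dots,\ell\}$. Comparing its value at $i=1$ with its chord gives
$$\frac1\ell(\tilde z_{j\ell+1}-\tilde z_{j\ell})\ge\kappa(h_{j+1}-h_j)-\frac{\kappa^2}{16}.$$
The left side is the contribution of this segment to $-\partial P/\partial h_j$. The mirror inequality holds for the segment to the left of a hub.

A hub meets at most two segments. For $j\ge1$, the hypothesis at hub $j$ therefore gives
$$\frac{\kappa^2}8\ge4g\kappa h_j-h_j^2+\kappa h_{j-1}-2\kappa h_j-\frac{\kappa^2}8.$$
Thus $h_j^2\ge\kappa h_{j-1}-\kappa^2/4$. For $j=0$, the term $g\kappa^2$ replaces $\kappa h_{j-1}$, so $h_0\ge\kappa/2$. Induction gives $h_j\ge\kappa/2$ for all $j$. The bound on $E$ follows from $J\kappa=10^{-3}$. ∎

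**Proof of Lemma 3.2.**

*Workers.* Maximizing a cubic shows that $\kappa^2h+4\kappa h^2\le44\kappa^3+h^3/2$ for $h\ge0$. Let $U$ be half the sum of the cubes of all hubs in all chains. Since $g_t\ge0$, $\sum_tg_t\le1$ and $\sum_tE(z^t)\le\kappa^2/100$, we obtain
$$\sum_t\langle z^t,\nabla_{z^t}\Psi\rangle\le0.064\kappa^2-U,\qquad G(z^t)\le0.044\kappa^2+U.\tag{10}$$
A worker can move all its chain mass to an action that is not a label. So the first sum is at least $-3\epsilon'$. This bounds $U$, and gives $G(z^t)\le\kappa^2/2\le\Lambda/2$.

A worker can also switch to any single label. Hence every worker variable satisfies
$$\partial\Psi\le3\epsilon'+\langle z,\nabla_z\Psi\rangle\le3\epsilon'+0.064\kappa^2+w_Tz_\star.\tag{11}$$

*Memory agents.* In the first two terms of (1), the coefficient of $w_t$ is at least $\Lambda-G(z^t)\ge\Lambda/2$. All other terms involving memory variables have nonnegative coefficients. Since $\partial w_s/\partial x_t\ge w_s$ for $s\ge t$,
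$$\frac{\partial\Psi}{\partial x_t}\ge A_t:=\frac\Lambda2\sum_{s\ge t}w_s+w_{t-1}E(z^t)+w_T.$$
The equilibrium condition gives $(1-x_t)A_t\le\epsilon'$, and likewise for $x_t'$. As $g_t\le(1-x_t)+(1-x_t')$,
$$g_tA_t\le2\epsilon'.\tag{12}$$

Let $t_0$ be the last index with $w_{t_0}\ge1/4$. For $t\le t_0$ we have $A_t\ge\Lambda(t_0-t+1)/8$. Therefore
$$1-w_{t_0}=\sum_{t\le t_0}g_t\le\frac{16\epsilon'(1+\ln T)}\Lambda\le\frac14.$$

Suppose that $t_0<T$, and put $t=t_0+1$. Then $g_t\ge1/2$ and $w_{t-1}\ge1/2$. By (12), $w_T\le4\epsilon'$ and $E(z^t)\le8\epsilon'$. The right side of (11) is now below $\kappa^2/8$. The exit term has nonnegative derivatives, so Lemma 3.1 applies to $z^t$. It gives $E(z^t)\ge25\epsilon'$, a contradiction.

*Conclusion.* Hence $t_0=T$ and $w_T\ge3/4$. Every $A_t$ is at least $3/4$, so every memory variable is at least $1-2\epsilon'$. Applying (11) to $z_\star$ gives $1-z_\star\le\kappa^2$. The probability of not playing $\mathbf a^\star$ is at most $4T\epsilon'+3\kappa^2<0.001$. ∎

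**Proof of Lemma 3.3.**

*Ranks.* Give $z_p^t$ the rank $(t-1)R+\min\{p+1,R\}$. Give $x_t$ and $x_t'$ the rank $tR$, and give $z_\star$ the rank $TR$. Inspection of (1) shows the following for every $q\ge1$:

> A monomial with a factor of rank greater than $q$ has at least two factors of rank at least $q$, counted with multiplicity.

The absolute coefficients of (1) sum to at most $3TJ\ell+2\le\ell^{10}$. Thus $\theta=(\theta_S)_S$ is a combination of unit coordinate tensors with total absolute weight at most $\ell^{10}$.

*A stronger oracle.* Fix the method's seed, and suppose it makes $Q<TR$ evaluations. Let $V_q\subseteq\mathbb R^m$ be the span of all local policies in the first $q$ queries, so $\dim V_q\le nQ$. In $\bigoplus_S(\mathbb R^m)^{\otimes S}$, let $W_q$ be the span of the product tensors with all but at most one factor in $V_q$. Set $W_0=\{0\}$, and let $\Pi_q$ be the orthogonal projection onto $W_q\cap W_{q-1}^\perp$.

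The first $q$ answers are determined by the vectors $Y_j=\Pi_j(\theta+\sigma\Xi)$ for $j\le q$, so we may reveal these instead. The projections have mutually orthogonal ranges. Given the labels and the past, $Y_q$ is therefore normal with mean $\Pi_q\theta$ and covariance $\sigma^2\Pi_q$.

*An ideal experiment.* Replace this mean by $\Pi_q\theta^{(q)}$, where $\theta^{(q)}$ keeps only the monomials whose ranks are all at most $q$. In this experiment, given the labels of rank below $q$, the first $q$ queries are independent of the remaining labels. Each remaining label $a$ is uniform on at least $m/2$ actions, so
$$\mathbb E\|\mathrm{Proj}_{V_q}e_a\|_2^2\le2nQ/m.$$

Every coordinate tensor in $\theta-\theta^{(q)}$ has two such factors $e_a$ and $e_b$. Its component with both factors in $V_q^\perp$ is orthogonal to $W_q$. Its image under $\Pi_q$ thus has squared norm at most $\|\mathrm{Proj}_{V_q}e_a\|_2^2+\|\mathrm{Proj}_{V_q}e_b\|_2^2$. Minkowski's inequality gives
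$$\mathbb E\|\Pi_q(\theta-\theta^{(q)})\|_2^2\le4\ell^{20}nQ/m.$$

Apply the chain rule to the joint laws of the labels and the revealed vectors. Using $n\le\ell^6$ and $Q\le\ell^{10}$,
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{2\ell^{20}nQ^2}{m\sigma^2}\le\frac2\ell.$$
In the ideal experiment, given the labels of rank at most $Q$, the output is independent of the label of $x_T$. Hence $\mathbb Ex_T\le2/m$. Markov's and Pinsker's inequalities finish the proof. ∎

## B Proofs for the Upper Bound in Section 3.3

**Proof of Lemma 3.6.** The minimizer $\chi^*$ in (4) and the score $\Theta$ are continuous in $(\alpha,\chi)$. On $[0,\bar\alpha]\times\{\|\chi\|_2^2\le6\}$, consider the map
$$(\alpha,\chi)\mapsto(\alpha+6-\Theta,\ \chi^*),$$
followed by projection onto that set. Brouwer's theorem gives a fixed point. It has $\alpha>0$, because $\alpha=0$ implies $\Theta=0$. Thus $\Theta\le6$, with equality unless $\alpha=\bar\alpha$. In particular $\|\chi^*\|_2^2\le6$, so $\chi=\chi^*$.

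Pad $\chi_t$ with zeros, and set
$$\hat v_t=(v_t,\ e_t-\chi_t)\in\mathbb R^d\times\mathbb R^k,\qquad B_t=\mathrm{diag}(\lambda\mu_t,\mathbf 1).$$
The normal equations for (4) say that $\hat v_t^\top B_t^{-1}(s_j,e_j)=0$ for $j<t$. These vectors span the earlier $\hat v_j$, so $\hat v_t^\top B_t^{-1}\hat v_j=0$ for $j<t$. Also $\hat v_t^\top B_t^{-1}\hat v_t\le7$.

Suppose that $\sum_{j<t}\hat v_j\hat v_j^\top\preceq7B_{t-1}\preceq7B_t$. After conjugation by $B_t^{-1/2}$, the new rank-one term has norm at most $7$, and its range is orthogonal to that of the old sum. By induction, $\sum_{t\le k}\hat v_t\hat v_t^\top\preceq7B_k$.

The first diagonal block gives $\Sigma\preceq7\lambda\,\mathrm{diag}(\mu_k)$. Since $v_t=\sum_j(e_t-\chi_t)_js_j$, the second block gives
$$\Sigma_{aa}\le7\sum_js_j(a)^2\le7\beta Z_k(a)^2.$$
Similarly, $v_t^2\le7\sum_{j\le t}s_j^2\le7\beta(1+\beta)Z_{t-1}^2\le Z_{t-1}^2/4$. The bounds on $X_t=Z_{t-1}+s_t-v_t$ follow. ∎

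**Proof of Lemma 3.7.** Let $t$ be the last step with $u_t(a)>0$, if there is one. Then $\beta Z_{t-1}(a)<\bar\alpha\mu_k(a)$, so
$$\sum_ju_j(a)\le Z_t(a)\le2\bar\alpha\mu_k(a)/\beta.$$
This proves the first claim. Since $\Theta_t\le6$, we have $\|u_t\|_1\le6\lambda/\bar\alpha$, and therefore
$$\sum_t2f(u_t)\le\sum_t\|u_t\|_1^2\le12\lambda\|\mu_k\|_1/\beta.\tag{13}$$

For $p,q>0$, Taylor's theorem gives $p\ln(p/q)\ge p-q+(p-q)^2/(2\max\{p,q\})$. Take logarithms in (6) and pair with $y_t$. Since $y_t=\mu_t$ wherever $\mu_t>\mu_{t-1}$, we obtain
$$\frac1\tau\langle NX_t,Z_t-Z_{t-1}\rangle\le\|y_{t-1}\|_1-\|y_t\|_1+\|\mu_{t-1}\|_1-\|\mu_t\|_1-D_t.$$
Expanding $f$ around $X_t$ gives
$$f(Z_t)-f(Z_{t-1})=\langle NX_t,Z_t-Z_{t-1}\rangle+f(u_t+v_t)-f(s_t-v_t).$$
Substitute $f(u_t+v_t)=2f(u_t)+2f(v_t)-f(u_t-v_t)$ and sum over $t$. The claim follows from (13), $f(Z_0)\le\tau$ and $\|y_0\|_1=\|\mu_0\|_1=1$. ∎

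**Proof of Lemma 3.8.** Write $Z=Z_k$, which is strictly positive. If $f(Z)\le0$, then $Z$ is a witness. Otherwise we apply Lemma C.1 to the union of two families of vectors $\xi=\nu+\zeta$.

*First family.* For each $t$, take $\nu=32s_t$ and $\nu=32u_t$, each with $\zeta=-32v_t$ and weight $\omega=1/128$. The values $\varphi=f(\xi)$ are known, and
$$\sum\omega\varphi=8\sum_t\big[f(s_t-v_t)+f(u_t-v_t)\big].$$
This family satisfies $\sum\omega\nu\le Z/4$, $|\zeta(b)|\le32\sqrt{\Sigma_{bb}}$ and $\sum\omega\zeta(b)^2=16\Sigma_{bb}$.

*Second family.* Put
$$D=112\lambda\,\mathrm{diag}(\mu_k),\qquad S=16D^{-1/2}\Sigma D^{-1/2},\qquad\Gamma=I-(I-S)^{1/2}.$$
By Lemma 3.6, $0\preceq S\preceq I$, so $0\preceq\Gamma^2\preceq\Gamma\preceq S$. For each $a$ with $\omega_a:=S_{aa}>0$, define
$$\nu_a=\omega_a^{-1/2}D^{1/2}e_a,\qquad\zeta_a=-\omega_a^{-1/2}D^{1/2}\Gamma e_a,$$
$$\varphi_a=\tfrac12\|\nu_a\|_1^2+\langle N\zeta_a,\nu_a\rangle+f(\zeta_a)\ \ge\ f(\xi_a).$$
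Each $\zeta_a$ lies in the span of the $v_t$, so $\varphi_a$ is known without further products. The omitted indices have $\Gamma e_a=0$. Since $\Gamma^2-2\Gamma=-S$,
$$\sum_a\omega_a\varphi_a\le\tfrac12\mathrm{tr}D-8\,\mathrm{tr}(N\Sigma)=56\lambda\|\mu_k\|_1-16\sum_tf(v_t).$$
Using $|\Gamma_{ab}|\le\sqrt{S_{aa}S_{bb}}$, we also get
$$\sum_a\omega_a\nu_a(b)=4\sqrt{\Sigma_{bb}},\qquad|\zeta_a(b)|\le4\sqrt{\Sigma_{bb}},\qquad\sum_a\omega_a\zeta_a(b)^2\le16\Sigma_{bb}.$$
The total weight of this family is $\mathrm{tr}S\le\mathrm{rank}\,S\le k$.

*Conclusion.* Lemma 3.6 gives $32\sqrt{\Sigma_{bb}}\le\vartheta Z(b)$. The union therefore satisfies (14) below and has total weight at most $2k$. Moreover,
$$\sum\omega\varphi\le56\lambda\|\mu_k\|_1-8\mathcal E.$$
If $\sum\omega\varphi\le-4f(Z)$, Lemma C.1 finds a witness. Otherwise $\mathcal E\le\frac12f(Z)+7\lambda\|\mu_k\|_1$. ∎

## C Supporting Lemmas

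**Lemma C.1.** *Let $Z>0$ with $f(Z)>0$. Suppose we are given finitely many vectors $\xi_j=\nu_j+\zeta_j$ with $\nu_j\ge0$, weights $\omega_j>0$ with sum $W$, and numbers $\varphi_j\ge f(\xi_j)$, such that*
$$\sum_j\omega_j\nu_j\le Z/2,\qquad|\zeta_j|\le\vartheta Z,\qquad\sum_j\omega_j\zeta_j^2\le\vartheta^2Z^2.\tag{14}$$
*If $\sum_j\omega_j\varphi_j\le-4f(Z)$, a witness can be found deterministically with $O(W+1)$ products.*

*Proof.* Put $\bar\xi=\sum_j\omega_j\xi_j$ and $\bar\zeta=\sum_j\omega_j\zeta_j$, and request $NZ$ and $N\bar\xi$. Fix an integer $H\ge\max\{W,|f(\bar\xi)|/f(Z)\}$.

Consider a walk from $z_0=Z$. A step selects $j$ with probability $\omega_j/H$. With the remaining probability it selects a null index, for which $\nu$, $\zeta$ and $\varphi$ are zero. It then adds $\xi_j-\bar\xi/H$ to the current point.

After $i$ steps, let $n_i$ be the number of non-null selections, and let $M_i$ be the sum of the selected vectors $(\zeta_j-\bar\zeta/H)/(\vartheta Z)$. Define
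$$U_i=\frac{f(z_i)}{f(Z)}+\frac{n_i}W+\frac1d\sum_a\exp\Big(-\frac{M_i(a)}2-\frac iH\Big),$$
so that $U_0=2$.

The second term grows by $1/H$ in expectation. Each increment of $M_i(a)$ has mean zero, magnitude at most $2$ and variance at most $1/H$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the third term does not grow in expectation. For the first term,
$$f(z_{i+1})\le f(z_i-\bar\xi/H)+\langle N(z_i-\bar\xi/H),\xi_j\rangle+\varphi_j.$$
The right side is known for every $j$ once $Nz_i$ is known. Its mean is
$$f(z_i)+\frac1H\sum_j\omega_j\varphi_j-\frac{f(\bar\xi)}{H^2}\le f(z_i)-\frac{3f(Z)}H.$$
We can therefore choose each step deterministically so that $U_{i+1}\le U_i-2/H$. Only a non-null step needs a new product to update $Nz_i$.

After $H$ steps we would have $U_H\le0$, so there is a first $i\le H$ with $f(z_i)\le0$. Stop there. All three terms of $U_{i-1}\le2$ are nonnegative. Hence $n_i\le2W+1$ and $M_i\ge-(4+2\ln2d)\mathbf 1$. It follows that
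$$z_i\ge Z-\sum_j\omega_j\nu_j+\vartheta ZM_i\ge Z/4,$$
so $z_i$ is a witness. ∎

**Lemma C.2.** *Suppose that products of a symmetric $d\times d$ matrix $N$ with unit vectors can be computed to Euclidean error $\iota$. Then adaptive product requests can be answered, using at most one approximate product each, so that all answers are exact for some symmetric $\tilde N$ with $\max_{a,b}|\tilde N_{ab}-N_{ab}|\le d\iota$.*

*Proof.* Orthonormalize the requests as they arrive to obtain $w_1,w_2,\dots$, and let $g_j$ approximate $Nw_j$. Answer $w_j$ with
$$g_j+\sum_{i<j}\big(\langle g_i,w_j\rangle-\langle g_j,w_i\rangle\big)w_i,$$
and answer the original request by linearity.

At any time, complete the $w_j$ to an orthonormal basis. In this basis, define a symmetric matrix $\tilde N$ as follows. For $i\le j$, its $(i,j)$ entry is $\langle g_i,w_j\rangle$ if $w_i$ has been requested, and $w_i^\top Nw_j$ otherwise. This matrix reproduces every answer. Each of its entries in this basis is within $\iota$ of the corresponding entry of $N$, so $\|\tilde N-N\|_F\le d\iota$. ∎
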